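\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}[theorem]{Note}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Locating Two Transfer Points with a Trip Covering Criterion:\\
An Output-Sensitive Algorithm and a Fast Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the location of two transfer points on a high-speed network $(V,E)$ with straight edges in the plane, so as to capture the largest demand from $N$ origin-destination pairs among $n$ facilities. L\'opez-de-los-Mozos, Mesa and Sch\"obel solved this problem in $O(|V|^2|E|^2N^3)$ time. We give two deterministic algorithms in the real RAM model. Up to logarithmic factors, the first finds an optimal solution in time $|E|^2\sqrt{N\kappa}\,\min\{N,n\kappa\}$, where $\kappa\le N$ is the largest number of pairs covered by one solution. The second finds a $(1-\eps)$-approximate solution in time $|E|^2n\sqrt N/\eps^4$. For a fixed network and fixed $\eps$, this is nearly linear in the size $n^2$ of the origin-destination matrix. We also show that any approximation ratio above $3/4$, even on a segment, suffices to detect triangles in graphs. Under the Boolean matrix multiplication conjecture, combinatorial algorithms therefore cannot improve the factor $n\sqrt N$ polynomially.
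\end{abstract}

\noindent{\bf Keywords}: Location; Network; Trip Covering; Mixed Distances; Approximation Scheme

\section{Introduction}

In the paper~\cite{LMS13}, L\'opez-de-los-Mozos, Mesa and Sch\"obel studied a location problem in which a high-speed network competes with direct travel in the plane. Two transfer points are placed on the network. An origin-destination (O/D) pair is covered if its trip through these points meets a given acceptance level, and the covered demand is to be maximized. Segments and trees had been treated by K\"orner et al.~\cite{Kor}. For a general network $(V,E)$ and $N$ pairs, the main result of~\cite{LMS13} (Theorem 17 and Corollary 18) is a finite dominating set built from the intersections of level curves, which leads to an $O(|V|^2|E|^2N^3)$ algorithm. The approach was extended to other objectives in~\cite{LMS17}. We know of no better published bound, and we refer to these three papers for the literature on station location.

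The problem amounts to finding a point of maximum weighted depth in each of $O(|E|^2)$ families of $O(N)$ convex regions. A standard traversal of their arrangements takes $\Ot(|E|^2N^2)$ time, where $\Ot$ hides polylogarithmic factors. We take this routine bound as the one to beat. No method that lists the intersections of the level curves can do so on a fixed network, since there may be $\Omega(N^2)$ of them even when no solution covers three pairs (Note~\ref{note:cross}).

Let $n$ be the number of facilities, and let $\kappa\le N$ be the largest number of pairs covered by one solution. In the model of~\cite{LMS13}, on a real RAM, we prove the following.
\begin{enumerate}
\item The problem can be solved exactly in $\Ot(|E|^2\sqrt{N\kappa}\,\min\{N,n\kappa\})$ time (Theorem~\ref{thm:main}). Up to logarithms, this saves a factor of at least $\sqrt{N/\kappa}$ over the traversal, and of at least $|V|^2N$ over~\cite{LMS13}.
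\item Whatever $\kappa$ is, a solution that covers at least $1-\eps$ times the optimal demand can be found in $\Ot(|E|^2(n\sqrt N\eps^{-3}+N\eps^{-4}))$ time (Theorem~\ref{thm:main}). The acceptance levels are not relaxed. For a full O/D matrix the dependence on $n$ is $n^2$, against $n^6$ for the exact method of~\cite{LMS13} and $n^4$ for the traversal.
\item Any ratio above $3/4$ suffices to detect triangles in graphs, even on a segment with unit demands and $\kappa\le4$ (Theorem~\ref{thm:lower}). Under the Boolean matrix multiplication conjecture, the factor $n\sqrt N$, which both bounds give for constant $\kappa$ and $\eps$, is thus essentially optimal among combinatorial algorithms (Corollary~\ref{cor:lower}).
\end{enumerate}

The algorithms rest on the fact that the travel time along a fixed route is a sum of two convex functions of one variable, each depending on only one facility. We combine this with several known ideas. Approximating a maximum depth by sampling and then solving a shallow instance exactly is due to~\cite{Aga,AH}, and a deterministic version for disks is given in~\cite{BCH}. Gusain, Rahul and Subramanian~\cite{GRS} follow this plan for colored disks, and bound the number of colors in a grid cell by looking at its corners. For disks, small depth implies few boundary crossings. This fails for our regions, so most crossings must be handled without being computed. We do so with a partition modeled on that of Overmars and Yap~\cite{OY}, and with a red-blue search of the kind known for straight segments~\cite{CEGS,IKL}.

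Section 2 states the problem, and Section 3 collects two standard tools. Section 4 contains the algorithms and the lower bound. Some open questions close the paper.

\section{The problem}

We follow the notation of~\cite{LMS13}. Let $A_1,\dots,A_n$ be facilities in the Euclidean plane. Each ordered pair $(i,j)$ with $i\ne j$ has a demand $t_{ij}\ge0$ and an acceptance level $d_{ij}$ with
\begin{equation}\label{eq:acc}
0\le d_{ij}<\|A_i-A_j\|.
\end{equation}
Only the pairs with $t_{ij}>0$ matter. They are given as a list, we call them the O/D pairs, and $N\ge1$ is their number. We assume that every facility occurs in one of them, so $n/2\le N\le n^2$.

The network ${\cal N}(V,E)$ is connected, and each edge $e$ is a straight segment of length $l_e>0$. Let $d$ be the shortest path distance between points of ${\cal N}$, and let $\alpha\in(0,1)$ be the speed factor. The trip from $A_i$ to $A_j$ that enters the network at $X_1$ and leaves it at $X_2$ takes time
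$$h_{ij}(X_1,X_2)=\|A_i-X_1\|+\alpha\,d(X_1,X_2)+\|X_2-A_j\|.$$

\begin{definition}
An O/D pair $(i,j)$ is \emph{covered} by $(X_1,X_2)\in{\cal N}^2$ if $h_{ij}(X_1,X_2)\le d_{ij}$ or $h_{ij}(X_2,X_1)\le d_{ij}$. The set of covered O/D pairs is $C(X_1,X_2)$. We write $\kappa$ for the maximum of $|C(X_1,X_2)|$ over ${\cal N}^2$, and put $\kappa=1$ if no pair can be covered.
\end{definition}

The problem is
\begin{equation}\label{eq:problem}
\max_{(X_1,X_2)\in{\cal N}^2}\ F(X_1,X_2):=\sum_{(i,j)\in C(X_1,X_2)}t_{ij},
\end{equation}
and $F^*$ denotes its optimal value.

We use the real RAM model customary for arrangements of curves~\cite{SA}. Operations on a bounded number of semialgebraic sets of bounded description complexity, such as intersecting or projecting them or selecting a point, take constant time. The algorithm of~\cite{LMS13} likewise intersects two level curves in constant time. The notation $\Ot$ hides factors polylogarithmic in the input size and in $1/\eps$.

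\section{Previous results on arrangements}

\begin{definition}
A \emph{region} is a nonempty compact semialgebraic subset of the plane of bounded description complexity. Consider a finite family of regions with positive weights, with repetitions allowed. The \emph{depth} $\Phi(p)$ of a point $p$ is the total weight of the regions containing it, and $\Phi^*$ is the maximum depth. The \emph{ply} of the family is the largest number of regions with a common point.
\end{definition}

The boundaries of the regions divide the plane into vertices, relatively open edges and open faces. These are the \emph{features} of the arrangement, and all points of a feature lie in the same regions. After a shear that leaves no straight piece of boundary vertical, and after adding $O(1)$ vertices per region, each edge is the graph of a continuous function on an open interval.

If a region meets $z$ others, its boundary is cut into $O(1+z)$ parts, even if there are tangencies or overlaps. The plane sweep of Bentley and Ottmann~\cite{BO} (see~\cite{SA} for curves) therefore gives the following.

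\begin{lemma}\label{lem:sweep}
Let $K$ be at least the number of regions plus the number of intersecting pairs of regions. The arrangement has $O(K)$ features. In $\Ot(K)$ time one can compute it, together with the depth of each feature and the depths of $O(K)$ further given points.
\end{lemma}

The next lemma is the halving step of the deterministic construction of $\eps$-approximations~\cite{Mat,Cha}. We recall its short proof.

\begin{lemma}\label{lem:halve}
There is a constant $c$ with the following property. Among any $2s$ regions, $s\ge2$, one can select $s$ in $O(s^3)$ time so that, at every point, twice the number of selected regions containing it differs from the number of all regions containing it by at most $c\sqrt{s\log s}$.
\end{lemma}

\begin{proof}
Group the regions into $s$ couples. The difference of the two indicator functions of a couple is a vector with entries in $\{-1,0,1\}$, indexed by the $O(s^2)$ features $f$. Selecting one region of the couple amounts to giving this vector a sign, and the error at $f$ is the entry $S_f$ of the signed sum. Choose the signs one at a time so as to minimize $\sum_f\cosh(\tau S_f)$ for the current partial sum, where $\tau=\Theta(\sqrt{\log s/s})$. Averaging over the two signs shows that each step multiplies this quantity by at most $\cosh\tau\le e^{\tau^2/2}$. At the end, $\tau|S_f|\le O(\log s)+s\tau^2/2$ for every $f$.
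\end{proof}

\section{Solving the problem on a network}

We first decompose problem~(\ref{eq:problem}) into restricted problems in the plane. We then solve the restricted problem exactly, and use that solution to solve it approximately. The last subsection gives the overall bounds.

\subsection{Decomposing the problem}

All rectangles are closed and axis-parallel, and may be degenerate.

\begin{definition}
A region $G$ is \emph{anchored} at a point $o$ if, for every $p\in G$, it contains the rectangle with opposite corners $o$ and $p$. An \emph{$(m,\nu)$-family} consists of $m$ weighted regions in a rectangle $\Omega$, each given with an anchor, such that the anchors have at most $\nu$ distinct abscissae and at most $\nu$ distinct ordinates. The \emph{restricted problem} is to find a deepest point of such a family.
\end{definition}

An anchored region is connected and contains its anchor.

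\begin{lemma}\label{lem:anchor}
Let $G$ be anchored at $o=(a,b)$ and meet the rectangle $\Delta=[x_1,x_2]\times[y_1,y_2]$. Then $G\cap\Delta$ is anchored at the point $o'$ of $\Delta$ nearest to $o$. In particular, if $a\notin(x_1,x_2)$ and $b\notin(y_1,y_2)$, then $G$ contains a corner of $\Delta$.
\end{lemma}

\begin{proof}
Let $p\in G\cap\Delta$. Each coordinate of $o'$ lies between the corresponding coordinates of $o$ and $p$. So the rectangle spanned by $o'$ and $p$ lies in the one spanned by $o$ and $p$, and hence in $G$. It also lies in $\Delta$.
\end{proof}

Let $e,e'$ be two edges, possibly equal. We identify $(X_1,X_2)\in e\times e'$ with its arc length coordinates $(x,y)\in\Omega=[0,l_e]\times[0,l_{e'}]$. An end $v$ of $e$ and an end $v'$ of $e'$ define a \emph{route}: follow $e$ from $X_1$ to $v$, take a shortest path to $v'$, and follow $e'$ to $X_2$. If $e=e'$ we add the \emph{direct route}, to which we assign the length $y-x$ on all of $\Omega$. In every case the length has the form $\ell(x,y)=\ell_1(x)+\ell_2(y)$ with $\ell_1,\ell_2$ affine.

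For a fixed route, put
$$\varphi_i(x)=\|A_i-X_1\|+\alpha\ell_1(x),\qquad \psi_i(y)=\|A_i-X_2\|+\alpha\ell_2(y).$$
To each O/D pair we associate two sets of weight $t_{ij}$:
\begin{align*}
G^{12}_{ij}&=\{(x,y)\in\Omega:\ \varphi_i(x)+\psi_j(y)\le d_{ij}\},\\
G^{21}_{ij}&=\{(x,y)\in\Omega:\ \varphi_j(x)+\psi_i(y)\le d_{ij}\}.
\end{align*}
The \emph{family of the route} consists of the nonempty sets among these. For the direct route we keep only those contained in $\{x<y\}$.

\begin{proposition}\label{prop:dec}
The family of each route is an $(m,n)$-family with $m\le2N$ and ply at most $\kappa$, and its depth satisfies $\Phi(x,y)\le F(X_1,X_2)$. For at least one of the $O(|E|^2)$ routes, $\Phi^*=F^*$.
\end{proposition}

\begin{proof}
The functions $\varphi_i$ and $\psi_i$ are convex. Fix a minimizer $a_i$ of $\varphi_i$ on $[0,l_e]$ and a minimizer $b_i$ of $\psi_i$ on $[0,l_{e'}]$. Moving $x$ towards $a_i$ or $y$ towards $b_j$ does not increase $\varphi_i(x)+\psi_j(y)$. Hence the sets $G^{12}_{ij}$ and $G^{21}_{ij}$, when nonempty, are convex regions anchored at $(a_i,b_j)$ and $(a_j,b_i)$, respectively.

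If $(x,y)$ lies in a region of the family, then $\ell(x,y)\ge d(X_1,X_2)\ge0$, so the corresponding pair is covered. The point cannot lie in both regions of one pair, as observed in~\cite[Proposition 10]{LMS13}. Indeed, adding the two defining inequalities and using the triangle inequality at $X_1$ and at $X_2$ would give $2\|A_i-A_j\|\le2d_{ij}$, contrary to~(\ref{eq:acc}). This proves the bounds on the ply and the depth.

Let $(X_1,X_2)$ be optimal. Since $F$ is symmetric, we may assume $x\le y$ if $e=e'$. Then some route has $\ell(x,y)=d(X_1,X_2)$. For this route, $(x,y)$ lies in $G^{12}_{ij}$ or $G^{21}_{ij}$ for every covered pair. It remains to check that such a set is kept when the route is direct. On the diagonal $x=y$ we have $X_1=X_2$ and $\ell=0$, so by~(\ref{eq:acc}) the set misses the diagonal. It is convex and has a point with $x\le y$, so it lies in $\{x<y\}$.
\end{proof}

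The edges need not be cut at bottleneck points, because the shortest route between $X_1$ and $X_2$ is the same for all O/D pairs.

\subsection{The exact solution of the restricted problem}

We first show that, when the regions have two colors, only the intersections within a color have to be paid for.

\begin{lemma}\label{lem:color}
Let each region of a weighted family be red or blue. Let $K$ be the number of regions plus the number of intersecting pairs of the same color. A deepest point can be found in $\Ot(K)$ time.
\end{lemma}

\begin{proof}
After a common shear, compute the red and the blue arrangement separately by Lemma~\ref{lem:sweep}. Call the depth of an edge in its own color its \emph{value}.

Take a deepest point, and let $Q$ be the intersection of the regions containing it. The set $Q$ is compact, and all its points are deepest. Let $q$ be a leftmost point of $Q$. Then $q$ is a vertex of one of the arrangements, or it lies on both a red and a blue edge. Otherwise $q$ would lie in a face of one arrangement and in a face or an edge of the other. These two features would contain a common point to the left of $q$, and that point would belong to $Q$.

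The depths of all vertices are given by Lemma~\ref{lem:sweep}. At a common point of a red and a blue edge, the depth is the sum of their values. So it suffices to find, for each red edge, a blue edge of largest value among those that meet it.

We use the following subroutine. Given some red and some blue edges, $z$ in all, it marks in $O(z\log z)$ time the red ones that meet a blue one. It is the sweep of Shamos and Hoey~\cite{SH} with deletions. Keep the edges that cross a vertical sweep line in vertical order. Whenever a red and a blue edge become neighbors, schedule a \emph{contact} at the infimum of the abscissae of their common points, if they have any. At a contact, mark the red edge and delete it for good.

At a given abscissa, first remove the edges that end there, then process the contacts, and then insert the edges that start there. An edge is inserted according to the order immediately to the right of the line. If it coincides there with an edge of the other color, this is a contact. Edges of the same color are disjoint, so at most two edges pass through any point. Two stored edges through the same point of the line must therefore be neighbors, and their contact has been scheduled. Thus the order remains valid, and exactly the required edges are marked. Each edge is inserted and deleted at most once, so there are $O(z)$ events.

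Now sort the blue edges by value, split them into an upper and a lower half, and run the subroutine with the upper half. Recurse on the marked red edges with the upper half, and on the unmarked ones with the lower half. When one blue edge is left, test it directly against the red edges that reach it. Each red edge that meets a blue edge ends at one of largest value. There are $O(\log K)$ levels, each of total size $O(K)$.
\end{proof}

Next we divide $\Omega$ into cells that admit good colorings. To \emph{cut a list of $z$ numbers at step $\sigma>0$} means to sort it, with repetitions, and to select every $(\lfloor\sigma\rfloor+1)$-th entry. At most $z/\sigma$ values are selected, and an open interval that contains no selected value contains at most $\sigma$ entries.

\begin{lemma}\label{lem:cells}
Consider an $(m,\nu)$-family of ply at most $k$, where $1\le k\le m$, and put $\lambda=\min\{m,\nu k\}$. In $\Ot(\lambda\sqrt{mk})$ time one can divide $\Omega$ into rectangular cells and, for each cell $\Delta$, list and color the nonempty sets $G\cap\Delta$ so that
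$$\sum_\Delta K_\Delta=O(\lambda\sqrt{mk}).$$
Here $K_\Delta$ is the number $K$ of Lemma~\ref{lem:color} for the list of $\Delta$.
\end{lemma}

\begin{proof}
A point is the anchor of at most $k$ regions, so $m\le\nu^2k$. Together with $k\le m$, this gives
\begin{equation}\label{eq:lambda}
\sqrt{mk}\le\lambda .
\end{equation}

\emph{The cells.} Let $r=\lceil\sqrt{m/k}\,\rceil$. Cut the list of all $m$ anchor abscissae at step $m/r$, and the list of distinct anchor abscissae at step $\nu/r$. The vertical lines at the selected values divide $\Omega$ into at most $2r+1$ slabs. For each slab, take the anchors whose abscissa is strictly between its sides, cut the list of their ordinates at step $k$, and divide the slab horizontally at the selected values. The number of cells is at most $2r+1+m/k\le(r+1)^2$.

\emph{The colors.} Let $\Delta=[x_1,x_2]\times[y_1,y_2]$ be a cell. A region that meets $\Delta$ and has anchor $(a,b)$ is of one of four kinds. We count each kind with Lemma~\ref{lem:anchor}.
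\begin{enumerate}
\item $a\in(x_1,x_2)$ and $b\in(y_1,y_2)$. By construction there are at most $k$ such regions.
\item $a\notin(x_1,x_2)$ and $b\notin(y_1,y_2)$. The region contains a corner of $\Delta$, so there are at most $4k$ such regions.
\item $a\notin(x_1,x_2)$ and $b\in(y_1,y_2)$. Let $H_\Delta$ be the number of these regions. A region is of this kind in at most one cell of the slab. It then contains $(x_1,b)$ or $(x_2,b)$, and the slab has at most $2\nu$ such points. So the sum of $H_\Delta$ over a slab is at most $\min\{m,2\nu k\}\le2\lambda$.
\item $a\in(x_1,x_2)$ and $b\notin(y_1,y_2)$. Let $V_\Delta$ be the number of these regions. Each contains $(a,y_1)$ or $(a,y_2)$, and $a$ takes at most $\nu/r$ values. So $V_\Delta\le\min\{m/r,2\nu k/r\}\le2\lambda/r$.
\end{enumerate}
Color the first three kinds red and the fourth blue.

\emph{The intersections.} Cut the list of anchor ordinates of the regions of the third kind at step $k$. This divides $\Delta$ into at most $1+H_\Delta/k$ horizontal strips. A region of the third kind that meets a strip either has its anchor ordinate strictly between the bottom and the top of the strip, or contains a corner of the strip. So at most $5k$ of them meet any strip. Two regions that intersect in $\Delta$ meet a common strip. Hence there are $O(k^2+kH_\Delta)$ intersecting pairs of the third kind. By symmetry there are $O(k^2+kV_\Delta)$ intersecting pairs of the fourth kind. The red pairs that involve one of the first two kinds number at most $5k(5k+H_\Delta)$. Therefore $K_\Delta=O(k(k+H_\Delta+V_\Delta))$, and
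$$\sum_\Delta K_\Delta=O\bigl(k^2r^2+k\,r\lambda+k\,r^2\lambda/r\bigr)=O(\lambda\sqrt{mk}),$$
by $kr\le2\sqrt{mk}$ and~(\ref{eq:lambda}).

\emph{The lists.} The cells are obtained by sorting, in $\Ot(m)$ time. A region is connected, so the slabs it meets are consecutive and can be found by binary search. Its intersection with such a slab is anchored, hence connected, so the cells it meets there are found in the same way. The cost is logarithmic per list entry, and there are at most $\sum_\Delta K_\Delta$ entries.
\end{proof}

\noindent Algorithm for the restricted problem
\begin{enumerate}
\item Set $k:=1$.
\item Construct the cells, lists and colors of Lemma~\ref{lem:cells} with this value of $k$.
\item Apply Lemma~\ref{lem:color} to each nonempty list, and return the deepest point found.
\item If Steps 2 and 3 exceed the time bound $\Ot(\lambda\sqrt{mk})$ that the two lemmas guarantee for ply at most $k$, interrupt them, set $k:=\min\{2k,m\}$, and go to Step 2.
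\end{enumerate}

\begin{theorem}\label{thm:exact}
A deepest point of an $(m,\nu)$-family of ply $k_0$ can be found deterministically in $\Ot(\sqrt{mk_0}\,\min\{m,\nu k_0\})$ time, without knowing $k_0$.
\end{theorem}

\begin{proof}
For any $k$, the cells cover $\Omega$, and the depth of a point of $\Delta$ in the list of $\Delta$ is its depth in the family. So any completed run returns a deepest point. The algorithm stops at the latest with the first $k\ge k_0$, and this $k$ is less than $2k_0$. There are $O(\log m)$ runs, and each is within the stated bound.
\end{proof}

\subsection{The approximate solution of the restricted problem}

We now replace a family of arbitrary ply by one of small ply and nearly the same maximum depth. Halving the whole family would cause an error proportional to its total weight, which may be far larger than $\Phi^*$. So we first cut the regions into pieces, and collect the pieces in groups of weight at most $4\Phi^*$.

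\begin{theorem}\label{thm:approx}
Given an $(m,\nu)$-family and $0<\eps<1$, a point of depth at least $(1-\eps)\Phi^*$ can be found deterministically in $\Ot(\nu\sqrt m\,\eps^{-3}+m\eps^{-4})$ time.
\end{theorem}

\begin{proof}
\emph{Intervals.} Let $a_1<\dots<a_\mu$ be the anchor abscissae together with the abscissae of the sides of $\Omega$, so that $\mu\le\nu+2$. Put $\bar a_0=a_1$, $\bar a_\mu=a_\mu$ and $\bar a_g=(a_g+a_{g+1})/2$ for $0<g<\mu$. Consider the two systems of intervals
$$\{[\bar a_{g-1},a_g]:1\le g\le\mu\}\qquad\mbox{and}\qquad\{[a_g,\bar a_g]:1\le g\le\mu\}.$$
The intervals of each system are pairwise disjoint, and the two systems together cover $[a_1,a_\mu]$. Define two systems for the ordinates in the same way. We run the construction below for all four choices of one system on each axis, evaluate $\Phi$ at the four resulting points, and return the best. For the analysis, fix a deepest point $p^*$ and a choice whose intervals contain both of its coordinates.

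Build a balanced binary tree whose leaves are the chosen intervals of abscissae, in order. Identify each node with the smallest interval containing its leaves. The tree has at most $h=\lceil\log_2(\nu+2)\rceil+1$ levels, and a number lies in at most one node of each level. Let ${\cal J}(a_g)$ consist of the $g$-th leaf and of the siblings of the nodes on its path to the root. These are at most $h$ pairwise disjoint intervals. They cover all the leaves, and none of them has $a_g$ in its interior. Define ${\cal J}'(b)$ likewise for each anchor ordinate $b$.

\emph{Pieces.} Replace each region $G$, with anchor $(a,b)$, by the nonempty sets
$$G\cap(J\times J'),\qquad J\in{\cal J}(a),\quad J'\in{\cal J}'(b).$$
These \emph{pieces} are pairwise disjoint, and each receives the weight of $G$. The pieces defined by the same two nodes $J,J'$ form a \emph{group}. By Lemma~\ref{lem:anchor}, each piece of the group is anchored at a corner of $J\times J'$. The pieces of a group come from different regions, so their total weight is at most $4\Phi^*$. A point lies in the rectangles of at most $h^2$ groups.

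Let $w^*\le\Phi^*$ be the largest weight of a region, and let $u=\eps w^*/(3m)$. Round all weights down to multiples of $u$, and let $\Phi_1$ be the resulting depth in the family of pieces. Each region containing $p^*$ has exactly one piece containing $p^*$. Hence
\begin{equation}\label{eq:round}
\Phi_1\le\Phi\ \mbox{ everywhere},\qquad \Phi_1(p^*)\ge\Phi^*-mu\ge(1-\eps/3)\Phi^*.
\end{equation}
Using the binary expansion of its weight, replace each piece by copies whose weights have the form $2^ju$. The weight of a group is at most $mw^*=3m^2u/\eps$. So every exponent that occurs, now or later, satisfies $0\le j<\Lambda:=\lfloor\log_2(3m^2/\eps)\rfloor+1$. There are at most $mh^2\Lambda$ pieces.

\emph{Halving.} Choose an integer $s=\Ot(\eps^{-2})$, $s\ge2$, with $2c\,h^2\Lambda\sqrt{\log s/s}\le\eps/3$. In each group, for $j=0,1,\dots$ in turn, do the following. As long as the group has at least $2s$ pieces of weight $2^ju$, take $2s$ of them, keep the $s$ selected by Lemma~\ref{lem:halve}, and double their weights.

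A halving preserves the weight of the group. It changes the depth of a point by at most $(c/2)\sqrt{\log s/s}$ times the weight of the $2s$ pieces involved, and it changes nothing outside the rectangle of the group. For a fixed group and a fixed $j$, the halvings involve disjoint sets of pieces, of total weight at most $4\Phi^*$. Summing over $\Lambda$ exponents and $h^2$ groups, we find that the final depth $\Phi_2$ satisfies
\begin{equation}\label{eq:halve}
|\Phi_2-\Phi_1|\le2c\,h^2\Lambda\sqrt{\log s/s}\ \Phi^*\le\eps\Phi^*/3\ \mbox{ everywhere}.
\end{equation}
Let $q$ maximize $\Phi_2$. By~(\ref{eq:round}) and~(\ref{eq:halve}),
$$\Phi(q)\ge\Phi_2(q)-\tfrac{\eps}{3}\Phi^*\ge\Phi_2(p^*)-\tfrac{\eps}{3}\Phi^*\ge\Phi_1(p^*)-\tfrac{2\eps}{3}\Phi^*\ge(1-\eps)\Phi^*.$$

\emph{Time.} The nonempty groups are formed by sorting the pieces. Each halving costs $O(s^3)$ and removes $s$ pieces, so all halvings cost $\Ot(ms^2)=\Ot(m\eps^{-4})$. In the end each group has fewer than $2s\Lambda$ pieces, so the ply is at most $2s\Lambda h^2=\Ot(\eps^{-2})$. There are $\Ot(m)$ pieces. The coordinates of their anchors are ends of leaves, and thus take $O(\nu)$ values. Theorem~\ref{thm:exact} therefore finds $q$ in $\Ot(\nu\sqrt m\,\eps^{-3})$ time.
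\end{proof}

\subsection{Complexity of the problem}

\begin{theorem}\label{thm:main}
Under the assumptions of Section 2, there are deterministic algorithms for problem~{\rm(\ref{eq:problem})} that find
\begin{enumerate}
\item an optimal solution in $\Ot\bigl(|E|^2\sqrt{N\kappa}\,\min\{N,n\kappa\}\bigr)$ time, without knowing $\kappa$;
\item for any $0<\eps<1$, a solution of value at least $(1-\eps)F^*$ in $\Ot\bigl(|E|^2(n\sqrt N\,\eps^{-3}+N\eps^{-4})\bigr)$ time, which is $\Ot(|E|^2n^2\eps^{-4})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The distances between all vertices are computed in $\Ot(|V||E|)=\Ot(|E|^2)$ time. The family of each of the $O(|E|^2)$ routes is then built in $O(N)$ time, which is within both bounds because $N\le n^2$. Apply Theorem~\ref{thm:exact} or Theorem~\ref{thm:approx} to each nonempty family, and return the point of largest depth. The claims follow from Proposition~\ref{prop:dec}. If all families are empty, then $F^*=0$ and any solution is optimal.
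\end{proof}

For a fixed network and constant $\kappa$ and $\eps$, both bounds are $\Ot(n\sqrt N)$. This ranges from $\Ot(N)$ for a full O/D matrix to $\Ot(N^{3/2})$ for a very sparse one. The next reduction explains this behavior. It is in the spirit of the reduction of Chan~\cite{Chan} from clique detection to problems on boxes.

\begin{theorem}\label{thm:lower}
Let $\Gamma$ be a tripartite graph with parts $U,W,Z$, where $|U|,|W|\le p$ and $|Z|<q$. In linear time one can construct an instance of problem~{\rm(\ref{eq:problem})} on a single segment, with $\alpha=3/5$ and unit demands, such that $F^*=4$ if $\Gamma$ has a triangle and $F^*\le3$ otherwise. It has $n=O(pq)$ facilities and at most two O/D pairs per edge of $\Gamma$. Its data are multiples of $1/10$ bounded by a polynomial in $p$ and $q$.
\end{theorem}

\begin{proof}
Number the vertices of each part from $1$. Put $L=10q(p+1)$ and $R=L^2$. The network is the segment from $(0,0)$ to $(4L,0)$, and we write $X_1=(x,0)$, $X_2=(y,0)$ with $x\le y$. For $u\in U$ and $w\in W$, put $x_u=10qu$ and $y_w=3L+10qw$. Define
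$$\rho_\pm(t)=|t|\pm\alpha t,\qquad \theta(t)=\sqrt{(3R-t)^2+16R^2}-5R+\alpha t.$$
Clearly $\rho_\pm(t)\ge\frac25|t|$. The radicand equals both $25R^2+(t^2-6Rt)$ and $(5R-\alpha t)^2+\frac{16}{25}t^2$. The first form gives $\theta(t)\le t^2/(10R)$. The second gives $\theta\ge0$. It also shows that, for $t<0$, the inequality $\theta(t)>\frac1{10}$ is equivalent to $\frac{16}{25}t^2>R+\frac3{25}|t|+\frac1{100}$. Consequently
\begin{equation}\label{eq:theta}
\theta(t)\le\tfrac1{10}\ \mbox{ for }|t|\le L,\qquad\theta(t)>\tfrac1{10}\ \mbox{ for }t\le-2L.
\end{equation}

We create O/D pairs of four types. For each we give its region $G^{12}$ for the direct route, which is obtained by substitution.
\begin{enumerate}
\item For an edge $uz$ between $U$ and $Z$, let $a=x_u+z$. The origin is $(a,0)$, the destination is $(3L+3R,4R)$, and the acceptance level is $5R+\alpha(3L-a)+\frac1{10}$. The region is
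$$\rho_-(x-a)+\theta(y-3L)\le\tfrac1{10}.$$
It contains $\{a\}\times[3L,4L]$ and lies in the strip $|x-a|\le\frac14$.
\item For an edge $wz$ between $W$ and $Z$, let $b=y_w+z$. The origin is $(L-3R,4R)$, the destination is $(b,0)$, and the level is $5R+\alpha(b-L)+\frac1{10}$. The region is
$$\theta(L-x)+\rho_+(y-b)\le\tfrac1{10}.$$
It contains $[0,L]\times\{b\}$ and lies in the strip $|y-b|\le\frac14$.
\item For an edge $uw$ between $U$ and $W$, the origin is $(x_u,0)$, the destination is $(y_w+q,0)$, and the level is $\alpha(y_w-x_u)+q$. With $\xi=x-x_u$ and $\eta=y-y_w$, the region is
$$\rho_-(\xi)+\rho_+(\eta-q)\le\tfrac25q.$$
Its points satisfy $|\xi|\le q$ and $|\eta-q|\le q$. They also satisfy $\xi\le\eta$, since the left side is at least $\frac25(\xi+q-\eta)$.
\item For the same edge $uw$, the origin is $(x_u+q,0)$, the destination is $(y_w,0)$, and the level is again $\alpha(y_w-x_u)+q$. The region is
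$$\rho_-(\xi-q)+\rho_+(\eta)\le\tfrac85q.$$
Its points satisfy $|\xi-q|\le4q$ and $|\eta|\le4q$. They also satisfy $\eta\le\xi$, since the left side is at least $\frac85(q-\xi+\eta)$.
\end{enumerate}
The regions of types 3 and 4 of an edge $uw$ both contain the segment $0\le\xi=\eta\le q$. By the inequalities above, this segment is their intersection.

We check condition~(\ref{eq:acc}). For types 1 and 2, the Euclidean distance minus the level is $\theta(a-3L)-\frac1{10}$ and $\theta(L-b)-\frac1{10}$, respectively. Both are positive by~(\ref{eq:theta}). For types 3 and 4 the difference is at least $\frac25(y_w-x_u)-2q$, which is positive because $y_w-x_u\ge2L$. The pairs are distinct, and no facility is both an origin and a destination. So the levels can be completed to a symmetric matrix, as required in~\cite{LMS13}. There are at most $2p(q+1)+2$ facilities.

For a given pair, the positions (entry, exit) on the segment that meet its level form a convex set. By~(\ref{eq:acc}) this set misses the diagonal, and it has a point with the entry to the left of the exit. So the pair can only be covered by entering at $X_1$. Hence $F(X_1,X_2)$ is the number of the above regions that contain $(x,y)$.

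The regions of types 3 and 4 of an edge $uw$ lie in the square $-4q\le\xi,\eta\le5q$, and these squares are pairwise disjoint. The strips of type 1 are pairwise disjoint, and so are those of type 2. Thus a point lies in at most one region of each type, and $F\le4$.

If $uwz$ is a triangle, then $(x_u+z,y_w+z)$ lies in four regions. Conversely, suppose that $(x,y)$ lies in four regions. Those of types 3 and 4 come from the same edge $uw$, and $0\le\xi=\eta\le q$. The other two must then come from edges $uz$ and $wz'$ with $|\xi-z|\le\frac14$ and $|\eta-z'|\le\frac14$. Hence $z=z'$, and $uwz$ is a triangle.
\end{proof}

\begin{corollary}\label{cor:lower}
Suppose that an algorithm attains an approximation ratio greater than $3/4$ on the instances with one segment, unit demands and $\kappa\le4$. Then the following hold in the same model of computation.
\begin{enumerate}
\item If it takes $O(N^\gamma)$ time, $\gamma\ge1$, then a triangle in a graph with $M$ edges can be detected in $O(M^\gamma)$ time.
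\item Let $0<\beta\le1$ and $\delta>0$. If it takes $O(p^{2+\beta-\delta})$ time whenever $n=O(p^{1+\beta})$ and $N=O(p^2)$, then a triangle in a graph with $p$ vertices can be detected in $O(p^{3-\min\{\beta,\delta\}})$ time.
\end{enumerate}
\end{corollary}

\begin{proof}
Make the graph tripartite by taking three copies of its vertex set. On an instance of Theorem~\ref{thm:lower}, the algorithm returns a solution of value $4$ exactly when there is a triangle. This value is computed in $O(N)$ time, which proves the first claim. For the second, split $Z$ into $O(p^{1-\beta})$ sets of at most $\lceil p^\beta\rceil$ vertices, and build one instance for each set in $O(p^2)$ time. The total time is $O(p^{1-\beta}(p^2+p^{2+\beta-\delta}))$.
\end{proof}

Theorem~\ref{thm:main} solves the instances of the second claim exactly in $\Ot(n\sqrt N)=\Ot(p^{2+\beta})$ time. The Boolean matrix multiplication conjecture is equivalent to the assertion that no combinatorial algorithm detects triangles in $O(p^{3-\delta})$ time~\cite{VW}; see~\cite{CLW} for recent upper bounds. As usual, ``combinatorial'' is an informal term that excludes algebraic methods such as fast matrix multiplication. Under this conjecture, no combinatorial algorithm improves the factor $n\sqrt N$ polynomially, for any $\beta\in(0,1]$. For unrestricted algorithms, an exponent $\gamma<4/3$ would improve the $O(M^{2\omega/(\omega+1)})$ bound of~\cite{AYZ} for triangle detection, whatever the matrix multiplication exponent $\omega$ is.

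\begin{note}\label{note:cross}
In Theorem~\ref{thm:lower}, take $N/2$ pairs of type 1, $N/2$ pairs of type 2 and no others. Then $\kappa=2$, but each region of type 1 crosses each region of type 2. The level curves have $\Omega(N^2)$ intersections. Moreover, with suitable positive demands any given crossing is the set of optimal solutions, up to the order of the two points. So a dominating set that does not depend on the demands, such as that of~\cite{LMS13}, needs at least $N^2/4$ points. Theorem~\ref{thm:main} solves these instances in $\Ot(N^{3/2})$ time.
\end{note}

\section{Conclusions and further research}

Along a fixed route, the set of solutions that cover an O/D pair in a given direction is anchored at a point of an $n\times n$ grid. This property allows most intersections of level curves to be skipped. It yields an output-sensitive exact algorithm, and an approximation scheme whose time, for a fixed network and accuracy, is nearly linear in the size of the O/D matrix.

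Several questions remain. When $\kappa$ is proportional to $N$, our exact bound is $\Ot(|E|^2N^2)$, the same as that of the traversal, and only the approximation scheme is faster. The conditional lower bound concerns $n$ and $N$ alone, and we have not shown that the dependence on $|E|$, $\kappa$ or $\eps$ is best possible. It would be of particular interest to avoid examining all pairs of edges in trees or planar networks. Finally, we do not know whether the ratio $3/4$ can be attained on a segment in $\Ot(N)$ time for sparse O/D matrices.

\end{document}
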